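# Computational Limits of Engression with Additive Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engression estimates a conditional distribution by training a generator $Y=f(X,\varepsilon)$ with the energy score. Chen, Guo and Shen (2026) proved that the exact empirical minimizer has a dimension-free rate when $f$ is compositional. We study what efficient estimators can achieve when $f$ is a sum of $d$ bivariate $\alpha$-Hölder functions. The rate becomes $n^{-\alpha/d_\alpha}$, where $d_\alpha=d\max\{1/2,\,1-1/\alpha\}$. We prove this lower bound for low-degree estimators and, when $\alpha\le2$, for all polynomial-time estimators under the noisy XOR conjecture. In sufficiently large dimension, a polynomial-time estimator attains the exponent exactly when $\alpha<2$, and up to an absolute additive constant in $d_\alpha$ otherwise.

## 1 Introduction

Distributional regression estimates the whole law of a response $Y$ given covariates $X\in[0,1]^d$. Engression (Shen and Meinshausen, 2024) represents this law by a generator $f(X,\varepsilon)$ and fits it by minimizing the energy score. As in mean regression, one hopes that structure in $f$ removes the curse of dimensionality.

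The statistical theory supports this hope. For smooth conditional laws, Pic et al. (2023) and Kunkel, Trabs and Gneiting (2026) show that the minimax excess energy score has the same order as in mean regression. Rates for neural engression are given by Huang, Xu and Zhu (2026), Chai, Fan and Gu (2026), and Tan, Li and Xue (2026). Chen, Guo and Shen (2026) obtain a dimension-free exponent for every compositional generator, uniformly over noise laws on the unit cube. These neural guarantees concern global or nearly global minimizers of a nonconvex objective.

This paper asks how far the last result can be strengthened to an algorithmic guarantee. We consider the simplest compositional model,

$$Y=\sum_{j=1}^d g_j(X_j,\varepsilon_j).\tag{1}$$

Its conditional mean is additive, so linear least squares estimates it at the univariate rate (Stone, 1985). We show that its conditional distribution is much harder to learn. Dependence among the noise coordinates, even if known, leaves efficient estimators with an effective dimension of at least $d/2$. A second obstruction appears at $\alpha=2$ and raises this to $(1-1/\alpha)d$ for low-degree estimators. Thus additivity removes a smaller share of the dimension as the components become smoother.

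The exponent $d/2$ is familiar from tensor completion. Barak and Moitra (2016) attain it by a convex relaxation, and Bangachev et al. (2024) derive hardness of completion from noisy linear equations. Our Lemma 7 adapts the argument of Barak and Moitra. Our constructions use additive masking, as in Feige, Kilian and Naor (1994), and a hidden periodic pattern similar to that of Bruna et al. (2021). The new ingredients are the realization of these patterns by smooth additive generators, a multiscale prior that passes the $d/2$ barrier, and an algorithm that exploits smoothness beyond Lipschitz through the quantiles of a pilot estimate.

Section 2 describes the model and Section 3 the classes of estimators. Section 4 states the results, Section 5 concludes, and Section 6 contains the proofs.

*Notation.* Constants $c,C,C_0,C_1,\ldots$ are positive and depend only on $d,\alpha,K$. We write $a\lesssim b$ if $a\le b\log^Cn$, and take $n$ sufficiently large throughout. The norm $\|\cdot\|$ is the $L^2$ norm for functions and the operator norm for matrices. The ball $\mathcal H_t^\alpha(K)$ consists of the functions on $[0,1]^t$ with $\alpha$-Hölder norm at most $K$.

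## 2 Statistical setting

We observe $n$ independent copies of $(X,Y)$. Here $X$ is uniform on $[0,1]^d$, $Y=f(X,\varepsilon)$ is scalar, and $\varepsilon$ is independent of $X$. Let $F_f(y\mid x)$ be the conditional distribution function. The excess energy score of an estimate $\widehat F$ is

$$\|\widehat F-F_f\|^2=\int_{[0,1]^d}\int_{\mathbb R}\big(\widehat F(y\mid x)-F_f(y\mid x)\big)^2\,dy\,dx .$$

Let $\mathcal A$ be the class of generators (1) with $g_j\in\mathcal H_2^\alpha(K)$. It is compositional, with a bivariate inner layer and a linear outer layer. Theorem 4 of Chen, Guo and Shen (2026) therefore bounds the risk of the empirical minimizer by

$$Cn^{-\alpha/(2\alpha+2)}\log^{3/2}n\tag{2}$$

for every known noise law on $[0,1]^d$.

Our lower bounds hold on $\mathcal A$. Our upper bound holds on the larger class $\overline{\mathcal A}$ of measurable generators $\sum_jg_j(x_j,\varepsilon)$ with $g_j(\cdot,\varepsilon)\in\mathcal H_1^\alpha(K)$ for every $\varepsilon$. In $\overline{\mathcal A}$ the noise space and its law are arbitrary and unknown.

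## 3 Efficient estimator classes

An estimator has *degree at most $D$* if

$$\widehat F(y\mid x)=\sum_{I\subseteq\{1,\ldots,n\},\ |I|\le D}h_I\big(x,y,X_1,\ldots,X_n,(Y_i)_{i\in I}\big)$$

for bounded measurable functions $h_I$. The dependence on the design is unrestricted, and $\widehat F$ need not be a distribution function. Linear smoothers have degree one. This is a version of the low-degree framework (Hopkins, 2018; Schramm and Wein, 2022), where polylogarithmic degree serves as a proxy for polynomial time.

A *polynomial-time estimator* is a family of randomized circuits of polynomial size that takes the data and a point $x$ and returns a draw from $\widehat F(\cdot\mid x)$. Real inputs are read to polynomially many bits. For this class we use the standard conjecture on random noisy parities (Feige, 2002; Alekhnovich, 2003; see also Bresler and Harbuzova, 2026).

**Assumption XOR.** Let $s$ be uniform on $\{\pm1\}^M$. A sample consists of a uniform $d$-subset $A$ of $\{1,\ldots,M\}$ and a label. In the planted model, the label is $\prod_{i\in A}s_i$, flipped with probability $1/4$. In the null model, it is an independent uniform sign. For each $\eta>0$, every polynomial-size test using $M^{d/2-\eta}$ samples has total error probability bounded away from zero as $M\to\infty$.

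## 4 Convergence rates and error analysis

Define the effective dimension

$$d_\alpha=d\max\{1/2,\ 1-1/\alpha\}.$$

The first lower bound is unconditional.

**Theorem 1.** Let $d\ge3$, $\alpha>0$ and $1\le D\le n$. There is a noise density on $[0,1]^d$ with values in $[1/2,3/2]$ such that every estimator of degree at most $D$ satisfies

$$\sup_{f\in\mathcal A}\mathbb E\|\widehat F-F_f\|^2\ \ge\ n^{-\alpha/d_\alpha}(D\log n)^{-C}.$$

The density is known to the estimator. For $\alpha>2$ it depends on $n$ and $D$.

**Theorem 2.** Let $d\ge3$ and $\alpha>0$, and let the noise have density $1+\frac12\prod_j(2e_j-1)$ on $[0,1]^d$. Under Assumption XOR, every polynomial-time estimator satisfies, for each $\eta>0$ and all large $n$,

$$\sup_{f\in\mathcal A}\mathbb E\|\widehat F-F_f\|^2\ \ge\ n^{-2\alpha/d-\eta}.$$

**Theorem 3.** Let $d\ge\max\{4,2\alpha\}$. Put $\bar d=d/2$ if $\alpha\le1$, and $\bar d=\max\{d/2,\ (1-1/\alpha)d+26\}$ if $\alpha>1$. There is a polynomial-time estimator with

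$$\sup_{f\in\overline{\mathcal A}}\mathbb E\|\widehat F-F_f\|^2\ \lesssim\ n^{-\alpha/\bar d}.$$

Writing each rate as $n^{-\alpha/d'+o(1)}$ gives the following values of $d'$.

| Regime | Lower bound, degree $n^{o(1)}$ | Lower bound, Assumption XOR | Polynomial-time upper bound |
|---|---|---|---|
| $\alpha\le1$, $d\ge4$ | $d/2$ | $d/2$ | $d/2$ |
| $1<\alpha<2$, $d\ge\frac{52\alpha}{2-\alpha}$ | $d/2$ | $d/2$ | $d/2$ |
| $\alpha\ge2$, $d\ge2\alpha$ | $(1-\frac1\alpha)d$ | $d/2$ | $(1-\frac1\alpha)d+26$ |

The transition at $\alpha=2$ comes from a comparison of two costs. In the hard instances, the conditional law carries a hidden phase that must decorrelate quickly in $x$. Making it decorrelate $Q$ times faster by rescaling the components reduces the loss by a factor $Q^\alpha$. Doing so by giving the conditional density $Q$ oscillations reduces it by $Q^2$.

### 4.1 Error decomposition

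Lemma 5 of Chen, Guo and Shen (2026) bounds the excess risk of the empirical minimizer by approximation, stochastic and Monte Carlo errors. For any other network in their class, the same argument adds the *optimization error* $\Delta$, the network's empirical loss minus the minimum over the class. The first three terms have expectation at most (2). Subtracting them from the bound in Theorem 2, applied with a smaller $\eta$, gives the following.

**Corollary 4.** In the setting of Theorem 2, let $d>4\alpha+4$. Every polynomial-time training algorithm for the network class achieving (2), using polynomially many noise draws, has $\sup_{f\in\mathcal A}\mathbb E\Delta\ge n^{-2\alpha/d-\eta}$ for each $\eta>0$ and all large $n$.

In the worst case, the optimization error thus exceeds the other three terms by a power of $n$. For Lipschitz components and $d\ge4$, under Assumption XOR, the exponent $1/4$ in (2) is attainable in polynomial time exactly when $d\le8$.

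## 5 Conclusion

Under Assumption XOR, the dimension-free guarantee for engression has no polynomial-time counterpart, even for additive generators. For $\alpha<2$ and large $d$, the best polynomial-time exponent is $2\alpha/d$.

Two gaps remain. The constant $26$ is not optimized. For $\alpha>2$, the bound $(1-1/\alpha)d$ is proved only for low-degree estimators, and the estimator of Theorem 3 is not claimed to have low degree. Bounds for restricted algorithms need not extend to all algorithms (Błasiok et al., 2026), so a reduction from a standard problem in this range would be valuable.

## 6 Proofs and additional results

For an integer $N$, write $x=(z+\xi)/N$ with $z\in\{0,\ldots,N-1\}^d$ and $\xi\in[0,1)^d$. We call $z$ the *cell* of $x$, and write $Z_i$ for the cell of $X_i$.

Let $\psi$ be the multiple of $(u(1-u))_+^{\lceil\alpha\rceil}$ with integral one. For an interval $J$ with left endpoint $a$, put $\psi_J(u)=\psi((u-a)/|J|)$.

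### 6.1 Auxiliary results

The first lemma drives the lower bound for $\alpha>2$.

**Lemma 5.** Let $h>0$, $L\ge1$ and $\kappa=16h\sqrt L\le1/3$. Let $t_0,\ldots,t_r$ be independent and uniform on $[0,1]$. Fix signs $s_i$ and put $W(u)=\sum_is_i(t_i-u)_+$. The probability that

$$\Big|\int\psi_JW\Big|<2Lh^2\quad\text{for all dyadic }J\subseteq[0,1]\text{ with }|J|\ge h\tag{3}$$

is at most $\big(3(r+1)\kappa\sqrt{\log(1/\kappa)}\big)^r$.

*Proof.* Fix the order of the points, and let $u_1,\ldots,u_r$ be the gaps between them, from right to left. On gap $k$, the function $W$ is affine with slope $-q_k$, where $q_k$ is the sum of the signs of the $k$ rightmost points. Its value at the left end of this gap is $v_k=\sum_{i\le k}q_iu_i$.

Assume (3), and call gap $k$ *long* if $u_k>\kappa$. Let $A$ be the maximum of $|W|$ on a long gap. On the quarter of the gap next to a maximizing endpoint, $W$ has constant sign and $|W|\ge A/2$. That quarter contains a dyadic interval of length at least $u_k/16\ge h$. Hence $Au_k<64Lh^2=\kappa^2/4$.

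A nonzero integer slope would give $A\ge u_k/2$, a contradiction. So a long gap has $q_k=0$. Consequently $k\ge2$, $q_{k-1}=\pm1$, gap $k-1$ is not long, and $|v_{k-1}|\le\kappa^2/u_k$. Given the earlier gaps, the pair $(u_{k-1},u_k)$ therefore lies in a set of area at most

$$\int_\kappa^1\frac{2\kappa^2}{u}\,du=2\kappa^2\log(1/\kappa).$$

These pairs are disjoint, and every other gap lies in $[0,\kappa]$. Each pattern of long gaps thus has volume at most $(\kappa\sqrt{2\log(1/\kappa)})^r$. There are at most $2^r$ patterns and $(r+1)!\le(r+1)^r$ orders. ∎

The second lemma says that smooth surfaces rarely cross steeply.

**Lemma 6.** Let $\alpha>1$, let $N,Q$ be positive integers, and let $\sigma\ge Q^{\alpha-1}N^{-\alpha}$. Let $X,X'$ be independent uniform points of a common uniformly chosen cell. There is $C_1\ge1$ such that every $u(x)=\sum_ju_j(x_j)$ with $u_j\in\mathcal H_1^\alpha(2K)$ satisfies

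$$\mathbb P\big(u(X)\le\sigma,\ u(X')\ge C_1\sigma\big)\le C/Q.$$

*Proof.* Take $C_1=1+dC_0$ and change $X$ into $X'$ one coordinate at a time. On the stated event, some step $j$ moves $u$ from at most $a=(1+(j-1)C_0)\sigma$ to at least $a+C_0\sigma$.

Condition on the other coordinates, so that $u$ becomes $v=u_j+\text{const}$. It suffices to show that at most $CN/Q$ of the intervals $[k/N,(k+1)/N)$ contain both a point with $v\le a$ and a point with $v\ge a+C_0\sigma$. If $Q\ge N$, then $\sigma\ge1/N$, and there are none once $C_0>2K$.

Otherwise, split $[0,1]$ into at most $2N/Q$ segments of length at most $Q/N$. On each segment, a Taylor polynomial $P$ satisfies

$$|v'-P'|\le C'(Q/N)^{\alpha-1}\le C'\sigma N .$$

Comparing $|P'|$ with $2C'\sigma N$ cuts the segment into boundedly many pieces. On each piece, either $|v'|\le3C'\sigma N$ or $v$ is strictly monotone. For $C_0>3C'$, a piece of the first kind contains none of the intervals being counted. A piece of the second kind contains at most one. Every remaining interval meets an endpoint of a piece. ∎

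For the third lemma, divide the coordinates into two blocks of size $\lfloor d/2\rfloor$ and a third block of size zero or one. Accordingly write $z=(a,b,c)$, where $a$ and $b$ each take $R=N^{\lfloor d/2\rfloor}$ values and $c$ takes $S=N^d/R^2$ values.

Let $\mathcal T$ be the set of real arrays $T(a,b,c)$, with slices $T_c\in\mathbb R^{R^2}$, for which some symmetric matrix $\Sigma$ satisfies

$$T_cT_c^\top\preceq\Sigma\ \text{ for all }c,\qquad\operatorname{diag}\Sigma\le1,\qquad\|\Sigma^\circ\|_*\le R^2 .$$

Here $\Sigma^\circ_{(a,a'),(b,b')}=\Sigma_{(a,b),(a',b')}$ and $\|\cdot\|_*$ is the nuclear norm. This set is compact, convex and symmetric, and has a semidefinite description of size polynomial in $N$. It contains every product $u(a)v(b)w(c)$ with factors bounded by one: take $\Sigma=(u\otimes v)(u\otimes v)^\top$.

**Lemma 7.** If $N^{d/2}\lesssim n$ and $s_1,\ldots,s_n$ are independent uniform signs, then

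$$\mathbb E\sup_{T\in\mathcal T}\frac1n\sum_is_iT(Z_i)\lesssim(N^{d/2}/n)^{1/2}.$$

*Proof.* Write $Z_i=(a_i,b_i,c_i)$ and $E_i=e_{a_i}e_{b_i}^\top$. Cauchy–Schwarz over $c$ and the constraints give

$$\Big(\sum_is_iT(Z_i)\Big)^2\le S\big(n+R^2\|\Psi\|\big),\qquad\Psi=\sum_{i\ne j,\ c_i=c_j}s_is_jE_i\otimes E_j .$$

Since $S\le N^{d/2}$, it suffices to prove $\mathbb E\|\Psi\|\lesssim n/N^{d/2}$. The matrix $\Psi$ is four times the average, over subsets $I$ of the sample, of

$$\Psi_I=\sum_{i\in I}s_iE_i\otimes G_{c_i},\qquad G_c=\sum_{j\notin I,\ c_j=c}s_jE_j .$$

Fix $I$. We use Theorem 1.5 of Tropp (2012): for fixed $p\times q$ matrices $M_i$,

$$\mathbb P\Big(\Big\|\sum s_iM_i\Big\|\ge t\Big)\le(p+q)e^{-t^2/(2v)},\qquad v=\Big\|\sum M_iM_i^\top\Big\|\vee\Big\|\sum M_i^\top M_i\Big\|.$$

All bounds below hold jointly with probability at least $1-n^{-3}$. This is enough because $\|\Psi_I\|\le n^2$.

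Apply the inequality to $\Psi_I$, conditionally on the cells and the signs outside $I$. By symmetry, consider only $\sum M_iM_i^\top$. Let $n_{ac}$ count the $i\in I$ with $(a_i,c_i)=(a,c)$. The matrix is block diagonal, with blocks

$$\sum_cn_{ac}G_cG_c^\top=U_aU_a^\top,\qquad U_a=\sum_{j\notin I}s_j\sqrt{n_{ac_j}}\;e_{a_j}e_{(b_j,c_j)}^\top .$$

A second application gives

$$\|U_a\|^2\lesssim\max_{a'}\sum_{j\notin I}n_{ac_j}\mathbf 1\{a_j=a'\}+\max_{b,c}\,n_{ac}\,\#\{j:(b_j,c_j)=(b,c)\}.$$

Put $\nu=n/(RS)$. By Bernstein's inequality, all the pair counts are $\lesssim\nu+1$, and $\sum_cn_{ac}\lesssim S\nu+1$. Given the cells in $I$, the first sum has independent terms and mean at most $\nu\sum_cn_{ac}$. Bernstein's inequality then yields $\|U_a\|^2\lesssim S\nu^2+1\lesssim n^2/N^d$. Hence $\|\Psi_I\|\lesssim n/N^{d/2}$. ∎

### 6.2 Proofs in Section 4

**The parity construction.** Use the noise law of Theorem 2. For independent uniform signs $s_{j,k}$ and $\delta=cN^{-\alpha}$, set

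$$g_j(x_j,\varepsilon_j)=\delta\,s_{j,z_j}\psi(\xi_j)(2\varepsilon_j-1),\qquad\chi(z)=\prod_js_{j,z_j}.$$

For small $c$, these generators lie in $\mathcal A$. The vector with coordinates $s_{j,z_j}(2\varepsilon_j-1)$ has density $2^{-d}(1+\frac12\chi(z)\prod_jv_j)$ on $[-1,1]^d$. Therefore

$$F_f(y\mid x)=G_\xi(y/\delta)+\tfrac12\chi(z)H_\xi(y/\delta),\tag{4}$$

where, for $V$ uniform on $[-1,1]^d$,

$$G_\xi(y)=\mathbb P\Big(\sum_j\psi(\xi_j)V_j\le y\Big),\qquad H_\xi(y)=\mathbb E\Big[\mathbf 1\Big\{\sum_j\psi(\xi_j)V_j\le y\Big\}\prod_jV_j\Big].$$

The signed measure $dH_\xi$ has total mass zero and $d$th moment $d!\,3^{-d}\prod_j\psi(\xi_j)$. Thus $H_\xi$ has bounded support and $0<\|H_\xi\|\le C$ for almost every $\xi$.

*Proof of Theorem 1 for $\alpha\le2$.* Take $N=\lceil(3enD^{d/2-1})^{2/d}\rceil$, so that $N\ge D$. Let $X_0$ be an independent test point.

Suppose that $\chi(Z_0)$, as a function of $s$, equals a product of $r$ specified variables $\chi(Z_i)$. Then in each coordinate the $r+1$ cell indices split into equal pairs. This has probability at most $(r/N)^{r/2}$ per coordinate. The probability that some such identity holds with $r\le D$ is at most

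$$\sum_{r=1}^D\binom nr(r/N)^{rd/2}\le\sum_{r\ge1}3^{-r}=\tfrac12 .$$

Outside this event, $\chi(Z_0)$ is independent of any $D$ responses, given the design. It is therefore uncorrelated with $\widehat F(y\mid X_0)-G_{\xi}(y/\delta)$, where $\xi$ is the position of $X_0$ in its cell. The event does not depend on $\xi$. By (4), the risk averaged over $s$ is at least

$$\tfrac18\,\delta\,\mathbb E\|H_\xi\|^2\ge c\,(nD^{d/2-1})^{-2\alpha/d}.\qquad∎$$

*Proof of Theorem 1 for $\alpha>2$.* Set

$$L=\lceil D\log_2(3n)\rceil+1,\quad h=\frac{c\,n^{-1/d}}{D^{3/2}\log n},\quad Q=\big\lceil h^{-\frac{\alpha}{\alpha-1}}\big\rceil,\quad\ell=h^{\frac{\alpha-2}{\alpha-1}},\quad\delta=c\Big(\frac{\ell}{\log n}\Big)^\alpha .$$

*Step 1: the generators.* Let $\Theta_1,\ldots,\Theta_d$ be independent copies of

$$\Theta(t)=\phi+h^{-2}\sum_J\gamma_J\int_0^1(t-u)_+\psi_J(u)\,du .$$

The sum runs over dyadic $J\subseteq[0,1]$ with $|J|\ge h$. The phase $\phi$ is uniform on $[0,2\pi]$. Each $\gamma_J$ is the average of $L$ uniform variables on $[-1,1]$, and all these variables are independent.

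Fix a smooth $1$-periodic function $\Phi$ with $\Phi(v)=v$ on $[0,3/4]$. Give the noise the density $1+\frac12\cos(2\pi Q\sum_je_j)$, and put

$$g_j(x_j,\varepsilon_j)=\delta\,\Phi\Big(\varepsilon_j+\frac{\Theta_j(x_j)}{2\pi Q}\Big).$$

We have $|\Theta'|\le Ch^{-2}\log n$ and $|\Theta^{(k)}|\le Ch^{-k}\log n$ for $2\le k\le\lceil\alpha\rceil$. Also $h\le\ell$, $h^{-2}/Q\le1/\ell$ and $1/Q\le(h/\ell)^\alpha$. Hence the derivative of $\Theta/Q$ of order $k$ is at most $C\ell^{-k}\log n$ for $1\le k<\alpha$. By interpolation, its $\alpha$-Hölder seminorm is at most $C\ell^{-\alpha}\log n$.

After rescaling $x_j$ by $\ell/\log n$, all these quantities are bounded. The chain rule and the choice of $\delta$ give $g_j\in\mathcal H_2^\alpha(K)$.

*Step 2: the conditional law.* Put $\chi(x)=e^{\mathrm i\sum_j\Theta_j(x_j)}$ and $\zeta(v)=e^{2\pi\mathrm iQ\sum_jv_j}$. The vector of arguments of $\Phi$, taken modulo one, has density $1+\frac12\operatorname{Re}(\bar\chi\zeta)$. Therefore

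$$F_f(y\mid x)=G(y/\delta)+\tfrac12\operatorname{Re}\big(\bar\chi(x)H(y/\delta)\big).\tag{5}$$

Here $G$ is the distribution function of $\sum_j\Phi(V_j)$ for $V$ uniform on $[0,1]^d$, and $H(y)=\mathbb E[\mathbf 1\{\sum_j\Phi(V_j)\le y\}\zeta(V)]$.

The Fourier transform of $H$ at $t$ has modulus $|t|^{-1}\big|\int_0^1e^{2\pi\mathrm iQv-\mathrm it\Phi(v)}dv\big|^d$. If $|t-2\pi Q|\le1$, the integral has real part at least $\frac34\cos\frac34-\frac14>\frac14$. Plancherel's identity gives $\|H\|^2\ge c/Q^2$.

*Step 3: decorrelation.* Write $\chi_i=\chi(X_i)$, with $X_0$ the test point. We claim that, with probability at least $1/2$ over $X_0,\ldots,X_n$,

$$\Big|\mathbb E_\Theta\Big[\bar\chi_0\prod_{i\in I}\chi_i^{s_i}\Big]\Big|\le2^{-L}\quad\text{for all }|I|\le D\text{ and all signs }s_i.\tag{6}$$

For empty $I$ the expectation vanishes because of $\phi$. Otherwise, in each coordinate, the coefficient of $\gamma_J$ in the phase is $h^{-2}\int\psi_JW$, with $W$ as in Lemma 5. Moreover $|\mathbb Ee^{\mathrm it\gamma_J}|\le(L/|t|)^L$. So the inequality in (6) holds unless (3) holds in all $d$ coordinates. For small $c$, a union bound limits the failure probability to

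$$\sum_{r=1}^D(2n)^r\big(6D\kappa\sqrt{\log(1/\kappa)}\big)^{rd}\le\tfrac12 .$$

*Step 4: the risk.* Fix a design satisfying (6), fix $y$, and let $T=\widehat F(y\mid X_0)-G(y/\delta)$. View $T$ as a function of the $n$ latent vectors from Step 2.

Choose a realization $\Theta^\circ$ with $\mathbb E[T^2\mid\Theta^\circ]\le\mathbb ET^2$. Relative to $\Theta^\circ$, the likelihood ratio of latent vector $i$ has the form

$$1+(\bar\chi_i-\bar\chi_i^\circ)a_i+(\chi_i-\chi_i^\circ)\bar a_i ,$$

where $a_i$ is a function of that vector, $|a_i|\le1/2$ and $\mathbb E[a_i\mid\Theta^\circ]=0$.

Expand the product of these ratios. Terms involving more than $D$ indices integrate to zero against $T$. Hence $\mathbb E[T\mid\Theta]$ is a linear combination of the monomials $\prod_{i\in I}\chi_i^{s_i}$ with $|I|\le D$. The moduli of its coefficients sum to at most

$$\sum_{r\le D}\binom nr2^r\,(\mathbb ET^2)^{1/2}\le(3n)^D(\mathbb ET^2)^{1/2}.$$

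By (6), $|\mathbb E[T\bar\chi_0]|\le\frac12(\mathbb ET^2)^{1/2}$. Let $b=|H(y/\delta)|$. Since $\chi_0$ is uniform on the circle, (5) shows that the mean squared error at $y$ is at least

$$\mathbb ET^2-\tfrac12b\,(\mathbb ET^2)^{1/2}+\tfrac18b^2\ge\tfrac1{16}b^2 .$$

Integrating over $y$ and the design bounds the average risk below by

$$c\,\delta/Q^2\ge c\,h^{\alpha^2/(\alpha-1)}\log^{-\alpha}n .$$

The result follows because $\alpha^2/((\alpha-1)d)=\alpha/d_\alpha$. ∎

*Proof of Theorem 2.* Use the parity construction with $N=\lceil n^{2/d+\eta/(2\alpha)}\rceil$. If the theorem fails, some estimator has worst-case risk $o(\delta)$ along a subsequence.

Take an XOR instance with $M=dN$ variables, divided into $d$ groups of size $N$. A constant fraction of samples has one index in each group. Thus $Cn$ samples yield $2n$ such pairs $(Z_i,b_i)$ with probability tending to one. Here $Cn\le M^{d/2-\eta'}$ for some $\eta'>0$.

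Draw independent uniform $\xi_i$ and set $X_i=(Z_i+\xi_i)/N$. For $i\le n$, draw $V_i$ with density $2^{-d}(1+b_i\prod_jv_j)$ and put $Y_i=\delta\sum_j\psi(\xi_{ij})V_{ij}$. In the planted model, $\mathbb E[b_i\mid Z_i,s]=\chi(Z_i)/2$, so these observations follow (4). They can be simulated to the required precision with exponentially small total variation error. Train the estimator on them.

For $i>n$, equation (4) and Cauchy–Schwarz give

$$\int\big(\widehat F(y\mid X_i)-G_{\xi_i}(y/\delta)\big)H_{\xi_i}(y/\delta)\,dy=\tfrac12\delta\,\chi(Z_i)\|H_{\xi_i}\|^2+o_P(\delta).$$

The left side is the expectation of a bounded function of one draw from $\widehat F$ and some uniform variables. Polynomially many draws estimate it within $o_P(\delta)$. Let $\widehat\chi_i$ be the sign of this estimate.

The variable $\|H_\xi\|$ is positive almost surely, and its law does not depend on $n$. Hence $\mathbb P(\widehat\chi_i\ne\chi(Z_i))\to0$, and $n^{-1}\sum_{i>n}b_i\widehat\chi_i\to1/2$ in probability. In the null model these labels are independent of the predictions, so the average tends to zero. This contradicts Assumption XOR. ∎

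*Proof of Theorem 3.* Rescale so that $|f|\le1$. Write $f_\varepsilon=f(\cdot,\varepsilon)$, $F=F_f$, $\beta=\min\{\alpha,1\}$ and $\rho=n^{-\alpha/\bar d}\ge1/n$.

Let $\mathcal F_0$ be the set of conditional laws on $n^{-1}\mathbb Z\cap[-1,1]$ that are constant on the *small cubes* of the dyadic grid with mesh in $(n^{-1/\beta}/2,\,n^{-1/\beta}]$. Rounding $x$ and $Y$ shows that some member is within squared distance $C/n$ of $F$.

Split the sample into $\lceil\log_2n\rceil$ batches of equal size $n'$. Given a pilot $\widetilde F\in\mathcal F_0$ with error $\tilde\rho=\|\widetilde F-F\|^2$, we use a fresh batch to construct $\widehat F\in\mathcal F_0$ with

$$\mathbb E\big[\|\widehat F-F\|^2\mid\widetilde F\big]\le\tilde\rho/2+\rho\log^Cn .\tag{7}$$

Iterating (7) from the point mass at zero proves the theorem.

*Step 1: Fourier coefficients.* For integers $\omega\ge1$, let $\lambda_\omega=(2\omega-1)\pi/4$ and $\mu_\omega(x)=\mathbb Ee^{\mathrm i\lambda_\omega f_\varepsilon(x)}$. If another conditional law $F'$ on $[-1,1]$ has coefficients $\mu'_\omega$, Parseval's identity on $[-2,2]$ gives

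$$\|F-F'\|^2=\tfrac12\sum_{\omega\ge1}\lambda_\omega^{-2}\|\mu_\omega-\mu_\omega'\|^2 .\tag{8}$$

We estimate $\mu_\omega$ in the bands $\Omega\le\omega<2\Omega$, where $\Omega\le1/\rho$ is a power of two. Fix a band and put

$$Q=\lceil1/(\Omega\rho)\rceil,\qquad\sigma=\Omega^{-1}\log^2n .$$

For a convex class $\mathcal K$ specified below, let $\widehat\mu_\omega$ minimize

$$\|\nu\|^2-\frac2{n'}\sum_i\operatorname{Re}\big(\bar\nu(X_i)e^{\mathrm i\lambda_\omega Y_i}\big)$$

over $\nu\in\mathcal K$, to accuracy $1/n$. Symmetrization gives

$$\mathbb E\|\widehat\mu_\omega-\mu_\omega\|^2\le\inf_{\nu\in\mathcal K}\|\nu-\mu_\omega\|^2+4\mathfrak R+1/n,\tag{9}$$

where $\mathfrak R$ is the Rademacher complexity of the functions $\operatorname{Re}(\bar\nu(x)e^{\mathrm i\lambda_\omega y})$.

*Step 2: local expansion.* Below, $N$ is a power of two with $N^\alpha\ge\Omega$. For $\alpha>1$, let $\mathcal P$ consist of the polynomials $P(x)=\sum_jP_j(x_j)$ of degree less than $\alpha$, with coefficients in $n^{-1}\mathbb Z\cap[-C,C]$. This set has polynomial size.

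Say that $P$ *matches* $\varepsilon$ on a cell if $|g_j'(\cdot,\varepsilon)-P_j'|\le C_3\sigma N$ on the $j$th side of the cell for every $j$. Matching within a block of coordinates is defined in the same way. The rounded Taylor polynomial $P^\varepsilon$ matches $\varepsilon$ and is within $C\sigma$ of $f_\varepsilon$ on the cell. For $\alpha\le1$, we use only $P=0$ and regard it as always matching.

If $P$ matches $\varepsilon$, then $e^{\mathrm i\lambda_\omega(f_\varepsilon-P)}=\prod_ju_j(\xi_j)$ on the cell, where $|u_j|=1$ and each $u_j$ has $\beta$-Hölder constant $\lesssim1$. For a dyadic interval $J$, let $c_J(u)$ be the value of $u$ at the left end of $J$ minus its value at the left end of the parent of $J$. Set $c_{[0,1)}(u)=u(0)$. Then $u_j=\sum_Jc_J(u_j)\mathbf 1_J$ and $|c_J(u_j)|\lesssim|J|^\beta$.

Following Smolyak (1963), multiply these expansions and keep the set $\mathcal B$ of boxes $B=\prod_jJ_j$ with volume $|B|\ge Q^{-1/(2\beta)}$. Each point lies in at most $(k+1)^{d-1}$ boxes of volume $2^{-k}$. Therefore

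$$\Big|e^{\mathrm i\lambda_\omega f_\varepsilon}-e^{\mathrm i\lambda_\omega P}\sum_{B\in\mathcal B}\mathbf 1_B(\xi)\prod_jc_{J_j}(u_j)\Big|\lesssim Q^{-1/2},\qquad\sum_{B\in\mathcal B}|B|^\beta\lesssim Q^{\frac{1-\beta}{2\beta}} .\tag{10}$$

*Step 3: choice of method for $\alpha>1$.* Define

$$n_1=Q^2\Omega^{d/\alpha},\qquad n_2=Q^{14}(\Omega Q^{\alpha-1})^{d/(2\alpha)},\qquad\theta=\min\Big\{1,\frac{d/\alpha-2}{d/2+12}\Big\}\ge0 .$$

We have $\Omega\le2/(Q\rho)$ and $d(1-\theta/2)\le\bar d$. Hence

$$\min\{n_1,n_2\}\le n_1^{1-\theta}n_2^\theta\le C\rho^{-d(1-\theta/2)/\alpha}\,Q^{\,2-d/\alpha+\theta(d/2+12)}\le Cn .$$

Suppose $n_1\le n_2$, and take the least admissible $N$. Let $\mathcal K$ consist of the functions that, on each cell separately, are combinations of $e^{\mathrm i\lambda_\omega P}\mathbf 1_B(\xi)$ with $P\in\mathcal P$, $B\in\mathcal B$ and coefficient $\ell^1$ norm at most $\log^Cn$.

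Averaging (10) over $\varepsilon$ shows that the infimum in (9) is $\lesssim1/Q$. The maximal inequality for a finite class, applied in each cell, gives $\mathfrak R\lesssim(N^d/n)^{1/2}\lesssim1/Q$.

If $n_2<n_1$, take instead the least power of two with $N^\alpha\ge\Omega Q^{\alpha-1}$ and use Steps 4 and 5. For $\alpha\le1$, take the least admissible $N$ and use only Step 5.

*Step 4: reading polynomials from the pilot.* Let $\tilde q_\tau(x)$ be the $\tau$-quantile of $\widetilde F(\cdot\mid x)$. For each cell and each $\tau\in\{1/Q,\ldots,1\}$, search for a $P\in\mathcal P$ with $|P-\tilde q_\tau|\le C_2\sigma$ at the centres of at least two thirds of the cell's small cubes. Select one if it exists.

Let $U(x)$ be the set of $\varepsilon$ matched by none of the at most $Q$ polynomials selected on the cell of $x$. With $\varepsilon'$ an independent copy of $\varepsilon$, we claim that

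$$\Pi:=\mathbb P\big(\varepsilon,\varepsilon'\in U(X),\ |f_\varepsilon(X)-f_{\varepsilon'}(X)|\le\sigma\big)\le C(1/Q+\tilde\rho/\sigma).\tag{11}$$

First suppose that $|\tilde q_\tau-f_\varepsilon|\le2C_1\sigma$ on two thirds of a cell. For large $C_2$, the polynomial $P^\varepsilon$ qualifies, so some $P$ is selected. Then $|P-P^\varepsilon|\le C\sigma$ on a third of the cell.

For polynomials of bounded degree, the supremum on a cube is at most a constant times the supremum on any subset with a third of its volume (Brudnyi and Ganzburg, 1973). Thus $|P-P^\varepsilon|\le C\sigma$ on the whole cell. Equivalence of norms bounds the partial derivatives of $P-P^\varepsilon$ by $C\sigma N$. For large $C_3$, therefore, $P$ matches $\varepsilon$.

Now fix $\varepsilon$ and two points $x,x'$ in one cell. Write $u=f_{\varepsilon'}-f_\varepsilon$ and $y'=f_\varepsilon(x')$. With probabilities taken over $\varepsilon'$, put

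$$v=\mathbb P(u(x)<-\sigma),\qquad w=\mathbb P(|u(x)|\le\sigma),$$

$$r=\mathbb P\big(u(x)\le\sigma,\ u(x')\ge C_1\sigma\big)+\mathbb P\big(u(x)\ge-\sigma,\ u(x')\le-C_1\sigma\big).$$

Then

$$F(y'-C_1\sigma\mid x')\le v+r,\qquad F(y'+C_1\sigma\mid x')\ge v+w-r .$$

If $w>2/Q$, choose a grid level $\tau\in[v+w/4,\,v+3w/4]$. This choice does not depend on $x'$. Whenever $|\tilde q_\tau(x')-y'|>2C_1\sigma$, the two distribution functions differ by at least $w/4-r$ on an interval of length $C_1\sigma$ lying within $2C_1\sigma$ of $y'$. In that case

$$w/4\le r+e(x',y'),\qquad e(x,y)^2:=\frac1\sigma\int_{|t-y|\le2C_1\sigma}\big(\widetilde F(t\mid x)-F(t\mid x)\big)^2dt .$$

If $\varepsilon\in U(x)$, this case occurs for at least a third of the points $x'$. So, whatever the value of $w$,

$$w\le2/Q+12\,\mathbb E_{x'}\big[r+e(x',y')\big].$$

Average over $x$ and over $\varepsilon\in U(x)$. By Lemma 6,

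$$\Pi\le C/Q+12\,\mathbb E\big[\mathbf 1\{\varepsilon\in U(X)\}\,e(X,f_\varepsilon(X))\big].$$

Partition the line into intervals $I$ of length $\sigma$, and put $p_I(x)=\mathbb P(\varepsilon\in U(x),f_\varepsilon(x)\in I)$. We have

$$\mathbb E\sum_Ip_I(X)^2\le\Pi,\qquad\mathbb E\sum_I\sup_{y\in I}e(X,y)^2\le C\tilde\rho/\sigma .$$

Cauchy–Schwarz gives $\Pi\le C/Q+C(\Pi\tilde\rho/\sigma)^{1/2}$, which proves (11).

*Step 5: sharing information across cells.* Use the three blocks of Lemma 7. For each block $A$ and each value $z_A$, draw $Q$ independent uniform cells with that value. List the parts $(P_j)_{j\in A}$ of all polynomials selected on those cells, and pad the list to length $Q^2$. For $\alpha\le1$, each list has the single entry zero.

Call $\varepsilon$ *covered* on a cell if each of the three lists has a matching entry. For fixed $\varepsilon$ and $z_A$, let $p$ be the fraction of cells with that value on which $\varepsilon\notin U$. Since $p(1-p)^Q\le1/Q$,

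$$\mathbb P\big(\varepsilon\notin U(X)\text{ and }\varepsilon\text{ is not covered on the cell of }X\big)\le3/Q .\tag{12}$$

For a triple $\mathbf k$ of list positions, let $P_{\mathbf k}(x)$ be the sum of the corresponding entries on the cell of $x$. Let $\mathcal K$ consist of the functions

$$\sum_{\mathbf k}\sum_{B\in\mathcal B}e^{\mathrm i\lambda_\omega P_{\mathbf k}(x)}\mathbf 1_B(\xi)\,|B|^\beta\big(T_{\mathbf k,B}(z)+\mathrm iT'_{\mathbf k,B}(z)\big),\qquad T_{\mathbf k,B},\,T'_{\mathbf k,B}\in(\log^Cn)\,\mathcal T .$$

Assign each $\varepsilon$ to the first matching entry of each list, if there is one, and apply (10). For fixed $\varepsilon,\mathbf k,B$, the resulting coefficient, including the indicator of the assignment, is a product of functions of $a$, $b$ and $c$. Their sup norms have product $\lesssim|B|^\beta$. Its real and imaginary parts are sums of four real products. By convexity, $\mathcal K$ contains a function at uniform distance $\lesssim Q^{-1/2}$ from $\mathbb E[e^{\mathrm i\lambda_\omega f_\varepsilon}\mathbf 1\{\text{covered}\}]$.

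Lemma 7 and the contraction principle bound $\mathfrak R$. For $\alpha>1$, since $n_2\le Cn$,

$$\mathfrak R\lesssim Q^6(N^{d/2}/n)^{1/2}\lesssim1/Q .$$

For $\alpha\le1$, we have $N^{d/2}\le CnQ^{-d/(2\alpha)}$ and $d\ge2+2\alpha$, so

$$\mathfrak R\lesssim Q^{\frac{1-\alpha}{2\alpha}-\frac d{4\alpha}}\le1/Q .$$

It remains to control the uncovered part of $\mu_\omega$, which is absent for $\alpha\le1$. By (12), the part outside $U$ has expected squared norm at most $3/Q$. For the part inside $U$, let $m$ be any positive measure on $[-1,1]$. Bessel's inequality for $m*\mathbf 1_{[0,1/\Omega]}$ gives

$$\sum_{\omega<2\Omega}\Big|\int e^{\mathrm i\lambda_\omega y}\,dm(y)\Big|^2\le C\Omega\,(m\otimes m)\{|y-y'|\le1/\Omega\}.$$

Apply this to the law of $f_\varepsilon(x)$ restricted to uncovered $\varepsilon\in U(x)$, and integrate over $x$. The right side becomes at most $C\Omega\Pi$.

*Step 6: assembly.* Combining these bounds with (9) and (11), each band satisfies

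$$\sum_{\Omega\le\omega<2\Omega}\lambda_\omega^{-2}\,\mathbb E\|\widehat\mu_\omega-\mu_\omega\|^2\le\frac{\log^Cn}{\Omega Q}+\frac{C\tilde\rho}{\Omega\sigma}\le\rho\log^Cn+\frac{C\tilde\rho}{\log^2n}.$$

There are at most $1+\log_2n$ bands, and the omitted frequencies contribute at most $C\rho$ to (8). Let $\widehat F\in\mathcal F_0$ be closest to the estimated coefficients in the weighted norm (8), to accuracy $1/n$. The triangle inequality gives (7).

All searches are over sets of polynomial size. All optimizations minimize convex quadratics over bounded sets with explicit semidefinite descriptions of polynomial size, to inverse polynomial accuracy. The estimator therefore runs in polynomial time. ∎

### 6.3 Bounded conditional densities

A Lipschitz conditional distribution function, one of the conditions of Chai, Fan and Gu (2026), does not by itself remove the obstruction. Add an independent uniform variable on $[-1,1]$ to the parity construction. The generator remains additive, with one more noise coordinate, and its conditional density is at most $1/2$.

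In (4), the function $H_\xi(\cdot/\delta)$ is replaced by its convolution with the uniform density. Since $\int H_\xi=0$, the primitive $\overline H_\xi$ has bounded support. For small $\delta$, the convolution has squared norm $\frac12\delta^3\|\overline H_\xi\|^2$. The two arguments based on (4) then apply with $\delta^3$ in place of $\delta$. They give the lower bound $n^{-6\alpha/d-\eta}$ for estimators of degree $n^{o(1)}$ and, under Assumption XOR, for polynomial-time estimators.
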